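# Stochastic Streams: Sample-Space Trade-offs vs. Communication Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stochastic stream presents independent uniform samples from a data set $E$. We determine, up to polynomial factors, the resources needed to decide any property of $E$ in this model. If a property $f$ of subsets of an $N$-item universe can be decided with $s$ bits of memory from $k|E|$ samples, then $f$ has a deterministic decision tree that finds only $O(s^5k^6\log^4N)$ items of $E$ on any input. A converse holds with quadratic loss. Hence the least value of $s\cdot k$ is polynomially related, up to logarithmic factors, to the deterministic communication complexity of $f(A\cup B)$, to its log-rank, and to the cost of deterministic multi-pass algorithms on adversarial streams. For exact decision problems, this provides the general framework sought by Crouch, McGregor, Valiant and Woodruff. We also obtain a polynomial lower bound for every graph property that is non-constant on graphs with a large matching, and show that local reductions from set disjointness transfer to stochastic streams with no polynomial loss.

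**Keywords and phrases** data streams, sample complexity, communication complexity, decision trees, sensitivity

## 1 Introduction

A system that monitors a large data set often cannot choose what it reads. It receives random items, many of them repeatedly, and can remember few of them. Crouch, McGregor, Valiant and Woodruff [10] modelled this as a *stochastic stream*: an algorithm with $s$ bits of memory reads $t$ independent samples. When the samples are uniform over a data set $E$, we write $t=k|E|$ and call $k$ the number of *epochs*. Two questions arise:

1. Which problems can be solved with little memory and few epochs?
2. For which problems are random samples more useful than passes over the data in a worst-case order?

The paper [10] gives trade-offs for three problems by three unrelated methods, and ends by asking for a general framework. For worst-case streams, communication complexity is such a framework, but the usual reduction breaks down for samples. If Alice and Bob each hold half of $E$, the stream switches between them $\Theta(t)$ times, and simulating it costs more than sending the whole input. We show that communication complexity nevertheless answers both questions for every decision problem that is defined on all data sets.

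**Trade-offs for Particular Problems.** Lower bounds are now known for uniformity testing [11], the needle problem behind frequency moments [20, 5], distinguishing subspaces [13], and several graph problems with $O(1)$ epochs [2]. On the algorithmic side, the matching number can be approximated within a polylogarithmic factor in one epoch and polylogarithmic space [17].

**The Random-Query Model.** The closest general results concern the model of Raz and Zhan [21], where the samples are pairs $(i,x_i)$ from a string $x\in\{0,1\}^n$. They bound $s\cdot t$ below, up to logarithms, by $n$ times the sensitivity for zero-error algorithms. Dinur [12] proves this for bounded error with total influence in place of sensitivity. Garg, Sundaresan and Velusamy [14] give bounds for XOR-functions that are tight up to the exponent. To our knowledge, no characterization covering all functions was known in either model.

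**Decision Trees and AND-Functions.** Let $\Phi(f)$ be the least possible maximum number of positive answers on a path, over decision trees for $f$ that ask "is $e\in E$?" After complementing the variables, this is the 0-depth of Loff and Mukhopadhyay [19]. It is polynomially related, up to logarithmic factors, to the log-rank [18] and the quantum communication complexity [4] of $f(A\cup B)$, and to its own randomized version [9]. These results do not apply to samples, which can be exponentially stronger than communication for promise problems (Section 2.2).

**Our Results.** Let the universe have $N$ items.

1. *Characterization.* If a property $f$ can be decided with $s$ bits and $k$ epochs, then
$$s^5k^6=\Omega\big(\Phi(f)/\log^4N\big).$$
Conversely, $s=O(\Phi(f)\log N)$ and $k=O(\Phi(f)\log N)$ suffice. In particular, any property decidable in polylogarithmic space from $|E|\cdot\mathrm{polylog}\,N$ samples is decidable *deterministically*, in polylogarithmic space and passes, from an *adversarial* stream. Every deterministic communication lower bound for $f(A\cup B)$ becomes a lower bound for randomized algorithms on samples. See Sections 2–4.

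2. *Graph Properties.* If a property of $n$-vertex graphs is not constant on the graphs that have a matching of $\nu$ edges, then
$$s^5k^6=\Omega(\nu/\log^3n).$$
See Section 5.1.

3. *Set Disjointness.* A reduction from $p$-bit disjointness with constant-size gadgets gives
$$s\cdot k=\Omega(p).$$
For example, triangle detection needs $s\cdot k=\Omega(n^2)$, which is tight up to a logarithm. See Section 5.2.

The characterization is the main result, and its proof has three steps. First, a small memory forgets most samples quickly, so few deletions can change $f$. Second, because $f$ is defined everywhere, the other items can be deleted, and any hard configuration shrinks to a small one. Third, on a small data set, the insertions that change $f$ can be partly predicted from a short snapshot of the computation. Huang's sensitivity theorem [15] then shows that large rank would force this snapshot to carry more information than its length allows.

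## 2 The Characterization

Let $U$ be a universe of $N\ge2$ items. A *property* is a function $f:2^U\to\{0,1\}$, which we assume is non-constant. We write $E+e$ and $E-e$ for insertion and deletion.

An *$s$-bit algorithm* is a probabilistic automaton with at most $2^s$ states. The law of its next state is an arbitrary function of its current state and the item read. Some states, other than the start state, are absorbing and carry an answer; on reaching one, the algorithm *halts*. Counters are charged to the memory.

For positive integers $s,k$, an *$(s,k)$-algorithm for $f$* is an $s$-bit algorithm with the following guarantee. For every nonempty $E\subseteq U$, with probability at least $2/3$, it halts with answer $f(E)$ within $k|E|$ independent uniform samples from $E$. The algorithm is not told $|E|$, since otherwise the parity of $|E|$ would be free. It can estimate $|E|$ within a factor of two by timing a constant number of recurrences of its first sample. Let $\mathrm{cost}(f)$ be the least possible value of $s\cdot k$.

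Put $z_e=1$ if $e\notin E$ and $z_e=0$ otherwise. There is a unique expansion
$$f(E)=\sum_{S\in\mathcal S}c_S\prod_{e\in S}z_e,\qquad c_S\ne0 .$$
We call the sets in $\mathcal S$ *monomials* and put $r(f)=|\mathcal S|$. The matrix $(f(A\cup B))_{A,B\subseteq U}$ equals $Q\,\mathrm{diag}(c)\,Q^{\mathsf T}$, where $Q$ is the invertible disjointness matrix. Its rank is therefore $r(f)$ [7].

▶ **Theorem 1.** *If $f$ has an $(s,k)$-algorithm, then*
$$\log r(f)=O(s^3k^4\log^2N)\qquad\text{and}\qquad\Phi(f)=O(s^5k^6\log^4N).$$

### 2.1 The Upper Bound

An *adversarial stream* lists the items of $E$ in any order, with any repetitions.

▶ **Proposition 2.** *Let $\Phi=\Phi(f)$. Then $f$ has a deterministic algorithm for adversarial streams with $\Phi+1$ passes and $O(\Phi\log N)$ bits. It also has an $(s,k)$-algorithm with $s,k=O(\Phi\log N)$.*

**Proof.** Take an optimal tree that never repeats a query, so $\Phi\le N$. Store the positive answers found so far; they determine a node. Following negative answers from that node to a leaf gives an ordered list of items. The earliest item of this list that lies in $E$ is the next positive answer. If there is none, the leaf gives $f(E)$. One pass finds this item by keeping a single candidate.

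Given samples, store the first one, and replace each pass by a phase that lasts until it has recurred $\ell=\lceil\log_2(6\Phi+6)\rceil$ times. A phase misses a given item of $E$ with probability at most $2^{-\ell}$, so all phases are correct with probability at least $5/6$. The expected number of samples is at most $1+(\Phi+1)\ell|E|$. Now apply Markov's inequality. ◀

▶ **Corollary 3.** *Each of the following is bounded by a fixed polynomial in any other and $\log N$:*

1. *$\mathrm{cost}(f)$;*
2. *$\Phi(f)$;*
3. *the least product of space and passes of a deterministic algorithm for $f$ on adversarial streams;*
4. *the deterministic communication complexity of $f(A\cup B)$;*
5. *$\log r(f)$.*

**Proof.** Theorem 1 and Proposition 2 relate (1) and (2), and bound (3) by (2). Streaming $A$ and then $B$ bounds (4) by (3). The rank lower bound bounds (5) by (4). Finally, $\Phi(f)=O(\log^5(2r(f))\log N)$ by [18, Theorem 1.2]. ◀

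### 2.2 Two Limitations

**A Polynomial Loss Is Necessary.** Let $f$ be the complete binary NAND tree on the $N$ membership bits. Evaluating children in random order reads $O(N^{0.754})$ leaves in expectation [22] and uses $O(\log N)$ bits. Reading a leaf reliably takes $O(\log N)$ epochs, so $\mathrm{cost}(f)=O(N^{0.754}\log^2N)$. However, a bottom gate has three non-constant monomials, and this number is at least squared at each level. Hence $\log r(f)=\Omega(N)$.

**Promise Problems Behave Differently.** Split $U$ into $n$ blocks of $n$ items, and promise that $E$ is either $U$ or $U$ with one block removed. Wait for an item of the first block, then of the second, and so on, giving up after $3n^2$ samples. This distinguishes the cases with $O(\log n)$ bits and $O(1)$ epochs. The two-party version contains unique disjointness and needs $\Omega(n)$ bits, even with randomness [3]. So Corollary 3 does not extend to promise problems. In particular, it does not cover the two estimation problems of [10].

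## 3 Deletions

Fix an $(s,k)$-algorithm for $f$. Throughout,
$$\kappa=40k,\qquad T=\kappa N,\qquad w=4(\kappa+1)s,\qquad a=50w,\qquad\lambda=\lceil\log_2N\rceil+2 .$$
Thus $w$ and $a$ are $O(sk)$.

Information is measured in nats. The squared Hellinger distance is $h^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. We use the standard facts that $h$ is a metric, that it obeys data processing, that total variation distance is at most $\sqrt2\,h$, and that $\mathrm{KL}\ge2h^2$. If two joint laws have the same first marginal, their $h^2$ is the average of the conditional values.

The following chain rule is known up to its constant (see [16]). We include a short proof.

▶ **Lemma 4.** *Let $P$ and $Q$ be laws of a finite sequence $(X_1,\dots,X_\ell)$, specified by their conditional laws. Let $\delta_i=h^2\big(P(\cdot\mid X_{<i}),Q(\cdot\mid X_{<i})\big)$ compare the conditional laws of $X_i$. Then $h^2(P,Q)\le4\,\mathbb E_P\sum_i\delta_i$.*

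**Proof.** Work under $P$. Let $\xi_i=\sqrt{Q(X_i\mid X_{<i})/P(X_i\mid X_{<i})}$ and $Z_i=\xi_1\cdots\xi_i$. Given $X_{<i}$, we have $\mathbb E\xi_i=1-\delta_i$ and $\mathbb E\xi_i^2\le1$, so $\mathbb E(\xi_i-1)^2\le2\delta_i$.

Let $g(x)=\frac32-\frac12\max(2-x,0)^2$. This function is nondecreasing, has a 1-Lipschitz derivative, and satisfies $g(1)=1$ and $g(x)\le x$. For $0\le x\le2$, Taylor's inequality gives
$$\mathbb E[g(x\xi_i)\mid X_{<i}]\ge g(x)-(2-x)x\delta_i-x^2\delta_i\ge g(x)-4\delta_i .$$
The final bound also holds for $x>2$, because then $g(x\xi_i)\ge g(2\xi_i)$ and $g(x)=g(2)$. Therefore
$$1-h^2(P,Q)=\mathbb EZ_\ell\ge\mathbb Eg(Z_\ell)\ge1-4\,\mathbb E\sum_i\delta_i.\qquad◀$$

### 3.1 Technique: A Common Clock

To compare different data sets, we generate their streams from one *schedule* $\sigma_1,\sigma_2,\dots$ of independent uniform items of $U$. At step $\tau$, if $\sigma_\tau\in E$, toss a fair coin $y_\tau$ and feed $\sigma_\tau$ to the algorithm when $y_\tau=1$. If $\sigma_\tau\notin E$, set $y_\tau=0$. The state is unchanged when $y_\tau=0$. Let $M_\tau$ be the state after step $\tau$.

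For nonempty $E$, the items fed are independent and uniform in $E$. Their number by step $T$ is binomial with mean $20k|E|$. By Chebyshev's inequality, it is below $k|E|$ with probability less than $1/15$. Give all non-halting states the answer $f(\emptyset)$. Then for every $E$, the state $M_T$ has answer $f(E)$ with probability at least $3/5$. Consequently,
$$f(E)\ne f(E')\quad\Longrightarrow\quad h^2(M_T\text{ under }E,\ M_T\text{ under }E')\ge\tfrac1{50}.\tag{1}$$

Now fix $E$ and the schedule, so that only the coins and the algorithm are random. For $\tau\le j$, let
$$I_{\tau,j}=I(y_\tau;M_j\mid M_{\tau-1}).$$
These are the terms of the streaming information cost of Braverman, Garg and Woodruff [6].

▶ **Lemma 5.** *For every data set and schedule:*

1. *$I_{\tau,j}$ depends only on $\sigma_1,\dots,\sigma_j$ and is nonincreasing in $j$.*
2. *$\sum_{\tau\le j}I_{\tau,j}\le s$ for every $j$.*
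3. *Let $K(u)$ be the law of $M_j$ given $M_{\tau-1}=u$, and let $K_b(u)$ be this law given also $y_\tau=b$. Then $\mathbb E\,h^2\big(K(M_{\tau-1}),K_0(M_{\tau-1})\big)\le I_{\tau,j}$.*

**Proof.** Part 1 follows from the definition and data processing. By the Markov property,
$$I_{\tau,j}\le I(M_\tau;M_j\mid M_{\tau-1})=H(M_j\mid M_{\tau-1})-H(M_j\mid M_\tau).$$
The sum over $\tau$ telescopes to at most $H(M_j)\le s$, proving part 2.

Part 3 is trivial if $\sigma_\tau\notin E$. Otherwise $y_\tau$ is fair and independent of $M_{\tau-1}$. The information conditioned on $M_{\tau-1}=u$ is then
$$\tfrac12\mathrm{KL}(K_0(u)\|K(u))+\tfrac12\mathrm{KL}(K_1(u)\|K(u))\ge h^2(K_0(u),K(u)).\qquad◀$$

### 3.2 Few Deletions Matter

For $B\subseteq U$, let $\tau_1<\dots<\tau_\ell$ be the steps up to $T$ with $\sigma_\tau\in B$, and put $\tau_{\ell+1}=T+1$. The steps $\tau_i,\dots,\tau_{i+1}-1$ form the $i$th *segment*. An item of $B$ is scheduled at the first step of a segment and at no other step of it. Let $\Pi_B(E)$ be the law, on data set $E$, of
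$$(\sigma_1,\dots,\sigma_T;\ M_{\tau_1-1},\dots,M_{\tau_{\ell+1}-1}).$$
This record includes $M_T$, so (1) also holds for these laws.

▶ **Lemma 6.** *For every $E$ there are weights $\omega_E(e)\ge0$, of total at most $w$, such that for all $B\subseteq U$,*
$$h^2\big(\Pi_B(E),\Pi_B(E\setminus B)\big)\le|B|\cdot\omega_E(B),\qquad\text{where }\omega_E(B)=\sum_{e\in B}\omega_E(e).$$

**Proof.** With expectations over the schedule, define
$$\omega_E(e)=4\,\mathbb E\sum_{\tau\le T}\mathbf 1[\sigma_\tau=e]\Big(I_{\tau,T}+\frac1N\sum_{j=\tau}^{T-1}I_{\tau,j}\Big).$$
By Lemma 5(2), the total weight is at most $4(s+Ts/N)=w$.

Fix the schedule. Under either data set, the recorded states form a Markov chain, and its first state has the same law in both cases. Across the $i$th segment, the transition under $E\setminus B$ is the transition under $E$ conditioned on $y_{\tau_i}=0$. By Lemmas 4 and 5(3), the conditional $h^2$ is at most
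$$4\sum_iI_{\tau_i,\tau_{i+1}-1}\le4\sum_{\tau\le T}\mathbf 1[\sigma_\tau\in B]\Big(I_{\tau,T}+\sum_{j=\tau}^{T-1}\mathbf 1[\sigma_{j+1}\in B]\,I_{\tau,j}\Big).$$
By Lemma 5(1), $\sigma_{j+1}$ is independent of $(\sigma_\tau,I_{\tau,j})$. Averaging over the schedule thus replaces $\mathbf 1[\sigma_{j+1}\in B]$ by $|B|/N$, which proves the bound. ◀

By (1), an item whose deletion changes $f$ has weight at least $1/50$. Hence
$$\big|\{e\in E:f(E-e)\ne f(E)\}\big|\le a\qquad\text{for every }E.\tag{2}$$
This is the counterpart, in our model, of the sensitivity bounds in [21, 12]. There is no such bound for insertions, as the property "$E$ meets a given set" shows.

Since (2) holds for every data set, it can be applied repeatedly.

▶ **Lemma 7** (Shrinking). *For any sets $V,E_1,\dots,E_R\subseteq U$, there is a set $C\supseteq V$ with $|C|\le|V|+aR$ and $f(E_i\cap C)=f(E_i)$ for all $i$.*

**Proof.** The set $U$ satisfies the equalities. Take a minimal $C\supseteq V$ that satisfies them. Deleting any $e\in C\setminus V$ changes $f(E_i\cap C)$ for some $i$. By (2), each $i$ accounts for at most $a$ such items. ◀

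## 4 The Lower Bound

### 4.1 Predicting Insertions

An item whose insertion changes $f$ must sometimes leave a lasting trace in the memory, whereas a typical item of $E$ is soon forgotten. The difficulty is that lasting influence depends on the later samples, and hence on all of $E$. We avoid describing $E$ by fixing a short stretch of the schedule and leaving only the coins random. This resembles the conditioning on a supersample in [24].

▶ **Lemma 8.** *Let $L$ be an integer with $1\le L\le N/(800\kappa)$, and let $\epsilon=L/N$. There are a function $\varphi$ with values in $[0,1]$ and a prefix-free code, both independent of the data set, with the following property. For every $E$ there is a random variable $Y$ such that:*

1. *the expected code length of $Y$ is at most $s+(1+\epsilon|E|)\lambda$ bits;*
2. *$\sum_{e\in E}\mathbb E\,\varphi(Y,e)\le2s/\epsilon$;*
3. *$\mathbb E\,\varphi(Y,e)\ge1/(400\kappa)$ whenever $f(E+e)\ne f(E)$.*

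**Proof.** For a state $u$ and a word $v$ over $U$, let $\mathrm{Run}(u,v)$ be the law of the state reached from $u$ when each letter of $v$ in turn is fed with probability $1/2$, independently. Define
$$\varphi((u,v),e)=h^2\big(\mathrm{Run}(u,v),\mathrm{Run}(u,ev)\big).$$
Run the algorithm on $E$ with the common clock. Let $v_\tau$ be the subword of $\sigma_{\tau+1}\cdots\sigma_{\tau+L}$ formed by the items in $E$, and let $Y_\tau=(M_{\tau-1},v_\tau)$. Note that $Y_\tau$ is independent of $\sigma_\tau$. Let $Y=Y_\tau$ for an independent uniform $\tau\in\{1,\dots,T\}$.

*Part 1.* The word has expected length $\epsilon|E|$. Encode the state with $s$ bits, and each letter and an end marker with $\lambda$ bits each.

*Part 2.* By independence and Lemma 5(3),
$$\sum_{e\in E}\mathbb E\,\varphi(Y_\tau,e)=N\,\mathbb E\big[\mathbf 1[\sigma_\tau\in E]\,\varphi(Y_\tau,\sigma_\tau)\big]\le N\,\mathbb E\,I_{\tau,\tau+L}.$$
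By the first two parts of Lemma 5,
$$\sum_{\tau\le T}I_{\tau,\tau+L}\le\sum_{\tau\le T}I_{\tau,L\lceil\tau/L\rceil}\le s\lceil T/L\rceil\le2sT/L .$$
Averaging over $\tau$ gives the claim.

*Part 3.* Here $e\notin E$. Fix the schedule and apply Lemma 4 to $\Pi_{\{e\}}(E)$ and $\Pi_{\{e\}}(E+e)$, with expectations under $E$. Call a segment starting at $\tau$ *long* if it contains step $\tau+L$.

Consider a long segment entered in state $u$. The state after step $\tau+L$ has law $\mathrm{Run}(u,v_\tau)$ under $E$, and law $\mathrm{Run}(u,ev_\tau)$ under $E+e$. The rest of the segment acts identically in both cases. So the segment contributes at most $\varphi(Y_\tau,e)$.

Any other segment contributes at most 1. For such a segment, either $\tau>T-L$ or $e$ is scheduled again within $L$ steps. Their expected number is at most $L/N+TL/N^2=(\kappa+1)\epsilon$.

Average over the schedule. By (1) and the independence of $Y_\tau$ and $\sigma_\tau$,
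$$\tfrac1{50}\le4\big(\kappa\,\mathbb E\,\varphi(Y,e)+(\kappa+1)\epsilon\big).$$
Since $(\kappa+1)\epsilon\le1/400$, part 3 follows. ◀

### 4.2 Bounding the Rank

A set $V\subseteq U$ is *shattered* if every $W\subseteq V$ equals $S\cap V$ for some $S\in\mathcal S$. Let $V$ be a largest shattered set and let $d=|V|$. The Sauer–Shelah lemma [23] gives
$$r(f)\le\sum_{i\le d}\binom Ni\le(N+1)^d.\tag{3}$$

We use Huang's theorem in its spectral form [15], [1, Theorem 1]. For a Boolean function $g$, form the graph of hypercube edges along which $g$ changes. Its adjacency matrix has spectral norm at least $\sqrt{\deg g}$, where $\deg g$ is the degree of the real multilinear polynomial for $g$.

The first step of the next proof, from many monomials to restrictions of full degree, follows the approach of [8, 4].

▶ **Lemma 9.** *Suppose $d\ge3a$. For every $W\subseteq V$ there is a data set $E_W\supseteq V\setminus W$ with $|E_W|\le2d$, such that $f(E_W+e)\ne f(E_W)$ for at least $|W|/(4a)$ items $e\in W$.*

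**Proof.** If $W=\emptyset$, take $E_W=V$. Otherwise set $z_e=0$ for $e\in V\setminus W$. Viewing $f$ as a polynomial in the variables of $W$, the coefficient of $\prod_{e\in W}z_e$ is
$$\sum_{S\in\mathcal S:\ S\cap V=W}c_S\prod_{e\in S\setminus V}z_e .$$
This multilinear polynomial is nonzero because $V$ is shattered, so it is nonzero at some Boolean point. Hence there is a set $E_0$ with $E_0\cap V=V\setminus W$ for which $g(X)=f(E_0\cup X)$, defined for $X\subseteq W$, has degree $|W|$.

Let $D$ be the matrix with $D_{X,X-e}=1$ when $g(X)\ne g(X-e)$, and zeros elsewhere. By (2), its row sums are at most $a$. If $c$ is its largest column sum, Huang's theorem gives
$$\sqrt{|W|}\le\|D+D^{\mathsf T}\|\le2\|D\|\le2\sqrt{ac}.$$
So for some $E=E_0\cup X$, there are $\lceil|W|/(4a)\rceil$ items $e\in W$ with $f(E+e)\ne f(E)$.

Apply Lemma 7 with the set $V$ to $E$ and these sets $E+e$. It gives $C\supseteq V$ with
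$$|C|\le d+a\Big(\frac d{4a}+2\Big)\le2d .$$
Take $E_W=E\cap C$. Since $(E+e)\cap C=E_W+e$ for $e\in V$, the chosen insertions still change $f$. ◀

▶ **Proposition 10.** $d=O(s^3k^4\log N)$.

**Proof.** Let $\Gamma=25600\,a\kappa\lambda$. If $d<3a$ or $N<\Gamma$, the claim is immediate. Otherwise apply Lemma 8 with $L=\lfloor N/\Gamma\rfloor$, so that $1/(2\Gamma)\le\epsilon\le1/\Gamma$.

Choose $W\subseteq V$ uniformly, and let $Y$ be the variable that Lemma 8 gives for $E_W$. Define
$$G(W,y)=\frac12\sum_{e\in W}\varphi(y,e)-2\sum_{e\in V\setminus W}\varphi(y,e).$$
We have $\mathbb E|W|=d/2$ and $V\setminus W\subseteq E_W$. Hence Lemma 9 and parts 2 and 3 of Lemma 8 give
$$\mathbb E\,G(W,Y)\ge\frac d{6400\,a\kappa}-\frac{4s}\epsilon .\tag{4}$$

For $0\le x\le1$ we have $\exp(x/2)+\exp(-2x)\le2$, by convexity and the values at the endpoints. The items of $V$ enter $W$ independently, so $\mathbb E_W\exp G(W,y)\le1$ for each fixed $y$. By Jensen's inequality,
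$$\mathbb E\,G(W,Y)-I(W;Y)=\mathbb E\ln\frac{\exp(G(W,Y))\,P_W(W)\,P_Y(Y)}{P_{W,Y}(W,Y)}\le0 .$$
Using Lemma 8(1) and $|E_W|\le2d$, we get
$$\mathbb E\,G(W,Y)\le H(Y)\le s+\lambda+2\epsilon d\lambda\le s+\lambda+\frac d{12800\,a\kappa}.\tag{5}$$
Together, (4) and (5) give
$$d\le12800\,a\kappa\,(8s\Gamma+s+\lambda)=O(a^2\kappa^2s\lambda)=O(s^3k^4\log N).\qquad◀$$

### 4.3 Building the Tree

At this point [18] already bounds $\Phi(f)$ by a polynomial in $s$, $k$ and $\log N$. The next lemma gives a smaller exponent. In the terminology of [18], it bounds the fractional monotone block sensitivity. Lemma 6 is weak for large blocks, so we first shrink them. Put
$$F=100\lambda^2aw+1=O(s^2k^2\log^2N).$$

▶ **Lemma 11.** *Let $B$ be a random subset of a fixed set $E$ such that always $f(E\setminus B)\ne f(E)$. Then some item lies in $B$ with probability at least $1/F$.*

**Proof.** Suppose not, and draw independent copies $B_1,\dots,B_F$. A given item lies in at least $\lambda$ of them with probability at most $\binom F\lambda F^{-\lambda}\le1/\lambda!<1/N$. Fix an outcome in which no item does.

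Apply Lemma 7, with $V=\emptyset$, to $E$ and the sets $E\setminus B_i$. This gives $C$ with $|C|\le2aF$. Put $E'=E\cap C$ and $B_i'=B_i\cap C$. Then $f(E'\setminus B_i')\ne f(E')$, so $|B_i'|\,\omega_{E'}(B_i')\ge1/50$ by (1) and Lemma 6. By Cauchy–Schwarz,
$$\frac{F^2}{50}\le\Big(\sum_i|B_i'|\Big)\Big(\sum_i\omega_{E'}(B_i')\Big)\le(2aF\lambda)(w\lambda).$$
This contradicts the choice of $F$. ◀

**Proof of Theorem 1.** The rank bound follows from (3) and Proposition 10. For the tree we use the greedy construction of [18].

At a node, substitute the known answers into the polynomial of $f$. If the result is constant, output it. Otherwise let $E$ consist of all items not known to be absent. Every non-constant monomial of the restricted polynomial contains a minimal non-constant monomial $B$. The difference $f(E\setminus B)-f(E)$ equals the coefficient of $B$, and so is nonzero.

Choose a non-constant monomial uniformly, and such a $B$ inside it. By Lemma 11, some item occurs in at least a $1/F$ fraction of the non-constant monomials. Query that item.

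A positive answer sets its variable to zero and removes all these monomials. A negative answer cannot increase the number of non-constant monomials. So every path has at most $F\ln r(f)+1=O(s^5k^6\log^4N)$ positive answers. ◀

## 5 Applications

### 5.1 Graph Properties

Let $U$ be the edge set of $K_n$, and let $f$ be invariant under permutations of the vertices.

▶ **Theorem 12.** *If $f$ is not constant on the graphs that contain a matching of $\nu$ edges, then every $(s,k)$-algorithm for $f$ satisfies $s^5k^6=\Omega(\nu/\log^3n)$.*

**Proof.** View the monomials as graphs. By uniqueness of the expansion, $\mathcal S$ is invariant under vertex permutations. Let $q=d+1$.

No $S\in\mathcal S$ has a matching of $3q$ edges both in itself and in its complement. Otherwise we could choose $q$ edges and $q$ non-edges of $S$, all vertex-disjoint. The permuted copies of $S$ would then shatter a matching of $q>d$ edges.

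By hypothesis, some nonempty monomial $S$ does not vanish on some graph with a matching of $\nu$ edges. That matching lies in the complement of $S$. If $\nu<3q$, Proposition 10 finishes the proof.

Otherwise $S$ has no matching of $3q$ edges, so it has a vertex cover of at most $6q$ vertices. Let $B\subseteq S$ be a minimal nonempty monomial. For every permutation $\pi$ we have $f(U\setminus\pi B)\ne f(U)$. For uniform $\pi$, a fixed edge lies in $\pi B$ with probability at most $12q/n$. Lemma 11 now gives
$$\nu\le n\le12qF=O(s^5k^6\log^3n).\qquad◀$$

For connectivity, bipartiteness, planarity and Hamiltonicity, one may take $\nu=\lfloor n/2\rfloor$. More generally, a graph property decidable with polylogarithmic space and epochs must give the same answer on all graphs whose matching number exceeds a polylogarithmic threshold.

### 5.2 Set Disjointness

For local reductions from disjointness, the polynomial loss disappears and promises are allowed. Let $E_0,A_1,B_1,\dots,A_p,B_p$ be pairwise disjoint subsets of $U$ with $|A_i\cup B_i|\le b$. Fix subsets $A_i^0,A_i^1\subseteq A_i$ and $B_i^0,B_i^1\subseteq B_i$. For $x,x'\in\{0,1\}^p$, put
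$$E(x,x')=E_0\cup\bigcup_i\big(A_i^{x_i}\cup B_i^{x_i'}\big).$$

▶ **Theorem 13.** *Suppose an $s$-bit algorithm, within $k$ epochs of samples from $E(x,x')$, distinguishes with probability $2/3$ whether $x$ and $x'$ have no common 1 or exactly one. Then $s\cdot k=\Omega(p/b)$.*

**Proof.** Lemma 6 does not use correctness, and (1) uses it only on the two sets compared, so both apply.

Let $J_i=A_i\cup B_i$. Draw the pairs $x_ix_i'$ independently and uniformly from $\{01,10\}$, and let $E=E(x,x')$. Lemma 6 gives
$$\sum_ih^2\big(\Pi_{J_i}(E),\Pi_{J_i}(E\setminus J_i)\big)\le bw .$$
Fix an index $i$ and values of the other pairs for which the $i$th term has conditional mean at most $bw/p$. Write $\Pi^{\alpha\beta}$ for $\Pi_{J_i}(E)$ when the $i$th pair is $\alpha\beta$. The set $E\setminus J_i$ does not depend on that pair, so the triangle inequality gives $h^2(\Pi^{01},\Pi^{10})\le4bw/p$.

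We finish with the cut-and-paste argument of [3]. Given the schedule, the transition across a segment depends only on $\alpha$ if the segment begins with an item of $A_i$, and only on $\beta$ otherwise. Hence $\Pi^{00}\Pi^{11}=\Pi^{01}\Pi^{10}$ pointwise, and by (1),
$$\tfrac1{50}\le h^2(\Pi^{00},\Pi^{11})=h^2(\Pi^{01},\Pi^{10})\le4bw/p.\qquad◀$$

For triangle detection, take vertices $u_i,v_j,v_j'$ for $i,j\le n/3$, with fixed edges $v_jv_j'$. Include $u_iv_j$ when $x_{ij}=1$, and $u_iv_j'$ when $x_{ij}'=1$. A triangle exists exactly when the strings intersect, so $s\cdot k=\Omega(n^2)$.

This is tight up to a factor $O(\log n)$ for memory between $\Theta(n)$ and $\Theta(n^2)$. One stores the neighborhoods of $\Theta(s/n)$ vertices at a time and watches for a closing edge, spending $O(\log n)$ epochs per batch.

## 6 Conclusions

For properties defined on all data sets, the product of space and epochs is polynomially related to deterministic communication complexity. Random samples therefore give at most a polynomial advantage over deterministic passes. Several questions remain.

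1. (Exponents) What is the least $c$ with $\log r(f)\le\mathrm{cost}(f)^c\cdot\mathrm{polylog}\,N$ for all $f$? Theorem 1 and the NAND tree place it between $1.32$ and $4$.
2. (Passes) Can every $(s,k)$-algorithm be simulated on adversarial streams in $\mathrm{poly}(s,k,\log N)$ space with a number of passes that does not depend on $s$?
3. (Random Queries) Is there a characterization for all functions in the model of [21]? Deleting a pair $(i,x_i)$ leaves the domain of that model, so Lemma 7 is unavailable.
4. (Estimation) Which natural classes of approximation problems admit an analogue of Corollary 3, given the counterexample in Section 2.2?

## References

1. S. Aaronson, S. Ben-David, R. Kothari, S. Rao, and A. Tal. Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. In *STOC*, 2021. arXiv:2010.12629.
2. S. Assadi and J. Sundaresan. (Noisy) gap cycle counting strikes back: Random order streaming lower bounds for connected components and beyond. In *STOC*, 2023.
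3. Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4), 2004.
4. S. K. Bhattacharya, F. Byramji, A. Chattopadhyay, Y. Dahiya, and S. Lovett. Quantum-classical equivalence for AND-functions. arXiv:2606.03249, 2026.
5. M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. In *STOC*, 2024.
6. M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.
7. H. Buhrman and R. de Wolf. Communication complexity lower bounds by polynomials. In *CCC*, 2001.
8. A. Chattopadhyay, Y. Dahiya, and S. Lovett. Exact versus approximate representations of Boolean functions in the De Morgan basis. arXiv:2507.13963, 2025.
9. A. Chattopadhyay, Y. Dahiya, N. S. Mande, J. Radhakrishnan, and S. Sanyal. Randomized versus deterministic decision tree size. In *STOC*, 2023.
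10. M. Crouch, A. McGregor, G. Valiant, and D. P. Woodruff. Stochastic streams: Sample complexity vs. space complexity. In *ESA*, 2016.
11. I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao. Communication and memory efficient testing of discrete distributions. In *COLT*, 2019.
12. I. Dinur. Time-space lower bounds for bounded-error computation in the random-query model. In *SODA*, 2024.
13. S. Garg, P. K. Kothari, and R. Raz. Time-space tradeoffs for distinguishing distributions and applications to security of Goldreich's PRG. In *APPROX/RANDOM*, 2020.
14. S. Garg, J. Sundaresan, and S. Velusamy. XOR-functions and beyond in the random query model. arXiv:2611.04353, 2026.
15. H. Huang. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Ann. of Math.*, 190(3), 2019.
16. T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX/RANDOM*, 2009.
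17. M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. In *SODA*, 2020.
18. A. Knop, S. Lovett, S. McGuire, and W. Yuan. Log-rank and lifting for AND-functions. In *STOC*, 2021. arXiv:2010.08994.
19. B. Loff and S. Mukhopadhyay. Lifting theorems for equality. In *STACS*, 2019.
20. S. Lovett and J. Zhang. Streaming lower bounds and asymmetric set-disjointness. In *FOCS*, 2023.
21. R. Raz and W. Zhan. The random-query model and the memory-bounded coupon collector. In *ITCS*, 2020.
22. M. Saks and A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. In *FOCS*, 1986.
23. N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13(1), 1972.
24. T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In *COLT*, 2020.
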